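\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\xb}{\overline{x}}
\newcommand{\Tmin}{\underline{\Delta}}
\newcommand{\Tmax}{\overline{\Delta}}

\begin{document}

\title{An Elementary Proof of a Corrected Stability Theorem for
Self-triggering over State-dependent Bursty Fading Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hu and Lemmon (2017) state that an explicit self-triggering rule makes an
undisturbed nonlinear system asymptotically stable in expectation over a
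state-dependent bursty channel. A scalar example shows that the printed
statement is false, so it cannot be proved at full strength. This paper proves
the same conclusion, for the same rule, under two added conditions. The
burstiness exponent used in the rule must be at most $\ln 2$. Also, either the
plant must be continuously differentiable near the set-point, or the growth
bound on the estimation error must have no state term. Neither condition can be
omitted. As in the original argument, the plant is input-to-state stable with
linear gain, the error obeys a linear growth bound, the state stays in a compact
part of the communication range, and $R$ received blocks shrink the error by the
factor $2^{-R}$. The proof uses only the inequalities of Gronwall and Markov and
the basic limit theorems for expectations. It also gives almost sure asymptotic
stability, without assuming exponential input-to-state stability.
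\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}
The quality of a radio link between two vehicles depends on their relative
position, which is itself controlled over the link. Hu and Lemmon \cite{HL17}
proposed to handle this coupling by computing each transmission time from the
last sampled state. Their main theorem \cite[Theorem 5.3]{HL17} asserts that the
resulting loop is asymptotically stable in expectation, with transmission
intervals bounded away from zero. A second theorem \cite[Theorem 5.5]{HL17}
asserts almost sure asymptotic stability when the input-to-state stability (ISS)
of the plant is exponential.

Their argument starts from a moment bound for the channel, whose details are
referred to \cite{HL13}. It then passes to expectations by Jensen's inequality
and invokes the small-gain theorem of \cite{JW01}. The aim here is to replace
that chain by one direct argument on sample paths. The statement has to be
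corrected first: the moment bound is false in general, and the conclusion can
fail even when that bound holds. \emph{This paper therefore does not prove the
printed theorem. It disproves it and proves a corrected one.}

\subsection{Related Work and Contributions}
The model, the rule and the one-interval Gronwall estimate come from
\cite{HL17}. Its predecessor \cite{HL14} treats the case in which the growth
bound on the error has no state term. Hu and Tamba \cite{HT20} study a related
problem with a Markov channel, dissipation inequalities and a different interval
bound. I have not seen the text of the later article \cite{H21}, and all comments
here concern the August 2017 version of \cite{HL17}. I know of no earlier
correction or alternative proof of its main theorem.

The ingredients of the proof are classical. Products of random contraction
factors appear in \cite{MDE06}. Bounding the error by a Lipschitz estimate and
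then applying ISS is the method of \cite{LH05}. Repeatedly shrinking a bound on a
trajectory is the idea behind ISS small-gain theorems \cite{JTP94}. Deducing
almost sure convergence from local stability and recurrence is a standard device
\cite{K12,TSS14}. No theorem from these works is needed below.

The contributions are as follows.
\begin{itemize}
\item Under the working hypotheses of \cite{HL17} and the two added conditions
(H1) and (H2) of Section~\ref{sec:ass}, one elementary argument gives both mean
and almost sure asymptotic stability (Theorem~\ref{thm:main}). Near the set-point
the error contracts on average regardless of the state, and a long run of good
receptions eventually brings the path there. The ISS estimate need not be concave
or exponential.
\item Both conditions can be met by changing the constants supplied to the rule,
although meeting (H1) may shrink or empty the admissible range
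(Proposition~\ref{prop:constants}). When (H1) holds and the state term is absent,
a few lines also treat the box quantizer (Proposition~\ref{prop:box}).
\item Two scalar examples show that neither condition can be omitted. The first
disproves Theorems 5.3 and 5.5 of \cite{HL17}.
\end{itemize}

Sections~\ref{sec:sys}--\ref{sec:ass} give the model, the stability notions and
the hypotheses. Section~\ref{sec:main} states the results, Section~\ref{sec:ex}
gives the examples, and Section~\ref{sec:con} concludes. The theorem and the
propositions are proved in the Appendix.

\textbf{Notations.} The symbol $|\cdot|$ is the maximum norm. Paths are
right-continuous, and $v(t^-)$ is a left limit. A class $\mathcal{KL}$ function
$\beta(s,t)$ is continuous, increasing in $s$, zero at $s=0$, and decreasing to
zero in $t$. The estimation error is $e$, and the base of the natural logarithm
is $\ee$.

\section{System Description}\label{sec:sys}

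\subsection{Plant and Remote Controller}
The plant is $\dot x=f(x,u)$, with $x\in\mathbb R^n$, $f$ locally Lipschitz and
no disturbance. Let $x^d$ be the set-point and $\xb=x-x^d$. The controller runs a
copy $\dot{\hat x}=f(\hat x,u)$ of the plant and applies $u=\kappa(\hat x-x^d)$,
where $\kappa$ is continuous. Between the transmission times $0=t_0<t_1<\cdots$,
the error $e=x-\hat x$ satisfies
\begin{equation}\label{eq:e}
\dot e=f_e(\xb,e):=f(x^d+\xb,u)-f(x^d+\xb-e,u),\qquad u=\kappa(\xb-e).
\end{equation}
At $t_k$ the controller receives $R_k\in\{0,1,2,\dots\}$ blocks of bits and
resets $\hat x$. The state $x$ does not jump. The initial data $\xb(0)$ and
$e(0^-)$ are deterministic.

\subsection{State-dependent Fading Channel}
Let $\F_k$ be the history just before the reception at $t_k$. It determines
$t_k$, $x(t_k)$, $e(t_k^-)$ and $R_0,\dots,R_{k-1}$. The channel model of
\cite{HL17} is
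\begin{equation}\label{eq:ebb}
\Pr\{R_k\le h(|x(t_k)|)-\sigma\mid\F_k\}\le \ee^{-\gamma(|x(t_k)|)\sigma},
\qquad 0\le\sigma\le h(|x(t_k)|),
\end{equation}
with $h$ and $\gamma$ continuous and nonnegative. The conditioning is implicit in
\cite{HL17}. That paper also takes $h$ and $\gamma$ to be decreasing, which is
not needed here.

\subsection{Event Generator}
Put $G(s)=\ee^{-h(s)\gamma(s)}(1+h(s)\gamma(s))$ and $G_k=G(|x(t_k)|)$. In terms
of the constants of Section~\ref{sec:ass}, the rule of \cite{HL17} is
\begin{equation}\label{eq:rule}
T_k:=t_{k+1}-t_k=\frac1{L_e}\ln\Big(1+\frac{1-\rho G_k}{\rho G_k+c}\Big),
\qquad \rho=\frac{w_2}{w_1},\quad c=\frac{L_x\chi}{L_ew_1}.
\end{equation}
This interval is positive exactly when $x(t_k)$ lies in
$\Omega_x=\{x:\rho G(|x|)<1\}$.

\section{Problem Formulation}\label{sec:prob}
The problem is to show that $T_k$ is bounded away from zero and that the loop
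has the following properties.

\begin{definition}
The loop is \emph{asymptotically stable in expectation} (\textbf{E1}) if, for
every $\varepsilon>0$, all sufficiently small initial data give
$\sup_t\E|\xb(t)|<\varepsilon$ and $\E|\xb(t)|\to0$. It is \emph{almost surely
asymptotically stable} (\textbf{P1}) if, for all $\varepsilon,\varepsilon'>0$,
all sufficiently small initial data give
$\Pr\{\sup_t|\xb(t)|\ge\varepsilon'\}<\varepsilon$ and $\xb(t)\to0$ almost
surely.
\end{definition}

The definition in \cite{HL17} mentions only $\xb(0)$. That form is obtained by
starting the estimate at $x^d$, so that $e(0^-)=\xb(0)$.

\section{Assumptions}\label{sec:ass}
Fix a compact set $\Omega$ containing $x^d$. The first two assumptions are
Assumptions 4.1 and 4.3 of \cite{HL17} without disturbance and without the
concavity of $\beta$.

\begin{assumption}\label{as:iss}
There are $\beta\in\mathcal{KL}$ and $\chi>0$ such that
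$|\xb(t)|\le\beta(|\xb(t')|,t-t')+\chi\sup_{[t',t]}|e|$ whenever $0\le t'\le t$.
\end{assumption}

\begin{assumption}\label{as:W}
There are a locally Lipschitz function $W$ and constants $0<w_1\le w_2$, $L_e>0$,
$L_x\ge0$ such that, for all $x\in\Omega$ and all $e$,
\begin{equation}\label{eq:W}
w_1|e|\le W(e)\le w_2|e|,\qquad DW\big(e;f_e(\xb,e)\big)\le L_eW(e)+L_x|\xb|.
\end{equation}
\end{assumption}

Such a $W$ is not differentiable at $0$. The product $\nabla W(e)v$ of
\cite{HL17} is therefore read as the upper derivative
$DW(e;v)=\limsup_{s\downarrow0}(W(e+sv)-W(e))/s$ of a locally Lipschitz function.

\begin{assumption}\label{as:range}
$\Omega\subset\Omega_x$, and almost surely $x(t)\in\Omega$ for all $t$.
\end{assumption}

\begin{assumption}\label{as:reset}
$|e(t_k)|\le2^{-R_k}|e(t_k^-)|$ for all $k$.
\end{assumption}

These two are also taken from \cite{HL17}. Section V of that paper restricts the
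analysis to states in $\Omega_x$ and calls this set compact. The set is in fact
open, and \eqref{eq:rule} vanishes on its boundary, so a compact subset is used
here. Assumption~\ref{as:reset} is used, with equality, in the proof of
\cite[Theorem 5.3]{HL17}. It idealizes a box quantizer, which shrinks only a
bound on the error. Remark~\ref{rem:exit} treats paths that leave $\Omega$, and
Proposition~\ref{prop:box} treats the box quantizer.

The following two conditions are \emph{not} in \cite{HL17}.
\begin{itemize}
\item[] (H1) \ $\gamma(|x|)\le\ln2$ for $x\in\Omega$.
\item[] (H2) \ Either $L_x=0$, or $\partial_xf$ exists and is continuous near
$(x^d,\kappa(0))$.
\end{itemize}

\section{Main Results}\label{sec:main}
The channel enters only through the next lemma, which corrects
\cite[Lemma 5.1]{HL17}. The strict margin $\lambda<1$ comes from the fact that
$R_k$ is an integer.

\begin{lemma}\label{lem:G}
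Under \eqref{eq:ebb}, Assumption~\ref{as:range} and (H1), there is
$\lambda\in(0,1)$, depending only on $h$, $\gamma$ and $\Omega$, such that
$\E[2^{-R_k}\mid\F_k]\le\lambda^2G_k$ for all $k$.
\end{lemma}

\begin{IEEEproof}
Condition on $\F_k$, evaluate $h$ and $\gamma$ at $|x(t_k)|$, and put
$y=h\gamma$. For each integer $i\ge0$,
\[
\Pr\{R_k\le i\}\le\ee^{-\gamma(h-i)}\le2^i\ee^{-y}.
\]
The first inequality is \eqref{eq:ebb} if $i\le h$ and is trivial otherwise. The
second is (H1). Use this bound for $i<J:=\lceil y/\ln2\rceil$, and write
$J=y/\ln2+v$ with $0\le v<1$. Then
\[
\E\,2^{-R_k}=\sum_{i\ge0}2^{-i-1}\Pr\{R_k\le i\}\le\frac J2\ee^{-y}+2^{-J}
=\ee^{-y}\Big(\frac y{\ln4}+\frac v2+2^{-v}\Big)
\le\ee^{-y}\Big(1+\frac y{\ln4}\Big),
\]
because the convex function $v/2+2^{-v}$ equals $1$ at $v=0$ and $v=1$. On
$\Omega$ one has $G<1$, hence $y>0$. Since $\ln4>1$ and $\Omega$ is compact,
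$\lambda^2:=\max_\Omega(1+y/\ln4)/(1+y)$ is less than $1$.
\end{IEEEproof}

\subsection{Stochastic Stability under Self-triggering}

\begin{theorem}\label{thm:main}
Let the channel satisfy \eqref{eq:ebb} and let the transmission times follow
\eqref{eq:rule}. Under Assumptions~\ref{as:iss}--\ref{as:reset}, (H1) and (H2):
\begin{itemize}
\item[(a)] there is a constant $\Tmin>0$ with $T_k\ge\Tmin$ for all $k$;
\item[(b)] $(\xb(t),e(t))\to0$ almost surely, and $\E|\xb(t)|\to0$;
\item[(c)] $\E\sup_{t\ge0}|\xb(t)|\to0$ as $(\xb(0),e(0^-))\to0$.
\end{itemize}
In particular, \textbf{E1} and \textbf{P1} hold.
\end{theorem}

\begin{IEEEproof}
The proof is in the Appendix.
\end{IEEEproof}

\begin{remark}\label{rem:exit}
Suppose that $\Omega\subset\Omega_x$ contains $x(0)$ and $x^d$ in its interior,
but that paths may leave it. From the first time $x$ meets $\partial\Omega$, set
$\xb=e=0$ and, in the notation of the Appendix, $Z_k=0$, $a_k=1$, $T_k=\Tmin$.
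Estimates \eqref{eq:Z}--\eqref{eq:local} remain true, so Steps 2--4 of the proof
apply. Thus almost every path either meets $\partial\Omega$ or converges to
$x^d$. By (c), the probability of meeting $\partial\Omega$ tends to zero with the
initial data.
\end{remark}

\begin{proposition}\label{prop:constants}
If \eqref{eq:ebb} holds, it also holds with $\min\{\gamma,\ln2\}$ in place of
$\gamma$. If Assumption~\ref{as:W} holds, it also holds with $L_x=0$, the same
$W,w_1,w_2$, and a sufficiently large $L_e$.
\end{proposition}

\begin{IEEEproof}
The proof is in the Appendix.
\end{IEEEproof}

So (H1) and (H2) can be arranged by changing the data in \eqref{eq:rule}. Capping
$\gamma$ increases $G$, and Assumption~\ref{as:range} must then hold for the
smaller set $\Omega_x$.

\subsection{Box Encoder and Decoder}
A box quantizer keeps a cube of radius $U_k$ centered at $\hat x(t_k^-)$. On
receiving $R_k$ blocks, it divides the cube into $2^{nR_k}$ equal cubes and moves
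$\hat x$ to the center of one that contains $x(t_k)$. For $L_x=0$ and no
disturbance, the radius recursion of \cite[Proposition 5.9]{HL17} under
\eqref{eq:rule} is
\begin{equation}\label{eq:U}
U_{k+1}=\rho\,\ee^{L_eT_k}2^{-R_k}U_k=2^{-R_k}U_k/G_k .
\end{equation}

\begin{proposition}\label{prop:box}
In Theorem~\ref{thm:main}, let $L_x=0$ and replace Assumption~\ref{as:reset} by
the box quantizer \eqref{eq:U} with $U_0\ge|e(0^-)|$. Then the cube always
contains the state, (a) and (b) hold, and
\[
\E\sup_{t\ge0}|\xb(t)|\le\beta(|\xb(0)|,0)+\frac{\chi U_0}{1-\lambda^2}.
\]
\end{proposition}

\begin{IEEEproof}
The proof is in the Appendix.
\end{IEEEproof}

\section{Two Scalar Counterexamples}\label{sec:ex}
These examples justify the added conditions and play no part in the proofs. Both
take $n=1$, $x^d=0$, $\kappa(v)=v$ and $f(x,u)=-x+\phi(x,x-u)$, where $\phi$ is
Lipschitz and $\phi(x,0)=0$. Between transmissions,
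\begin{equation}\label{eq:ex}
\dot{\hat x}=-\hat x,\qquad \dot x=-x+\phi(x,e),\qquad \dot e=-e+\phi(x,e).
\end{equation}
Both use $W(e)=|e|$, $w_1=1$, $w_2=2$, $L_e=1$ and $\chi=2$. Hence $\rho=2$ and
$c=2L_x$.

\begin{example}[The printed theorem is false, and (H1) cannot be omitted]
Let $\phi=2\max\{-1,\min\{1,e\}\}$. Assumption~\ref{as:iss} holds with
$\beta(s,t)=s\ee^{-t}$. Inequality \eqref{eq:W} holds for all $x$, $e$ and
$L_x\ge0$; fix any $L_x\in[0,1/20]$. The plant is linear near the origin, so (H2)
holds. The set $\Omega=[-2,2]$ is invariant because $|\phi|\le2$.

Let $R_k=1$ for all $k$, and take $h(s)=1/(1+s)$ and $\gamma(s)=45/(1+s)$. Then
\eqref{eq:ebb} holds, since its left side vanishes for $\sigma>0$. On $\Omega$
one has $h\gamma\ge5$, so $G\le6\ee^{-5}<1/20$ and $\Omega\subset\Omega_x$. This
already contradicts the bound $\E\,2^{-R_k}\le G_k$ of \cite[Lemma 5.1]{HL17}.
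The intervals $T_k$ are bounded, and $\ee^{T_k}=(1+c)/(2G_k+c)>5$.

Suppose that $x(t)\to0$. Between transmissions $e$ keeps its sign and
$\min\{1,|e|\}$ does not decrease. By \eqref{eq:ex},
\[
|x(t_{k+1})-\ee^{-T_k}x(t_k)|\ge2(1-\ee^{-T_k})\min\{1,|e(t_k)|\}
\ge\min\{1,|e(t_k)|\}.
\]
Hence $e(t_k)\to0$. Since $T_k$ is bounded, also $e(t_k^-)\to0$. This is
impossible for both descriptions of the reset in \cite{HL17}.
\begin{itemize}
\item If $|e(t_k)|=2^{-R_k}|e(t_k^-)|$ and $e(0^-)\neq0$, then
$|e(t_{k+1}^-)|\ge\min\{1,\frac52|e(t_k^-)|\}$ for all $k$.
\item If the box quantizer of \cite[Proposition 5.9]{HL17} is used with $U_0>0$,
its recursion gives $U_{k+1}\ge\ee^{T_k}2^{-R_k}U_k\ge U_k$. Each reception moves
$\hat x$, and therefore $e$, by exactly $U_k/2\ge U_0/2$.
\end{itemize}
The system is deterministic. So \textbf{E1} and \textbf{P1} fail for arbitrarily
small initial data, although all hypotheses of Theorems 5.3 and 5.5 of
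\cite{HL17} hold.
\end{example}

\begin{example}[(H2) cannot be omitted]
Let the $R_k$ be independent, equal to $0$ with probability $1/16$ and to $4$
otherwise. Take $\Omega=[-1,1]$, $h=4$, $\gamma=\ln2$ and $L_x=1$. Then
\eqref{eq:ebb} and (H1) hold, and $G=(1+4\ln2)/16<1/2$. Rule \eqref{eq:rule}
gives a constant interval $T>0$. Choose an integer $m$ with $S:=mT\ge5$, and put
\[
p=16^{-m},\qquad \mu=\frac p{2S},\qquad K=\frac{16}{1-\ee^{-T/2}},
\]
\[
\phi(x,e)=\min\Big\{1,\ \max\big\{2|e|,\ \min\{K|e|,(1-\mu)|x|\}\big\}\Big\}.
\]
Since $0\le\phi\le1$, the set $\Omega$ is invariant. Since $\phi\le2|e|+|x|$,
inequality \eqref{eq:W} holds. If $|e|\le M$ and $|x|>2M$, then
$\frac{d}{dt}|x|\le-\mu(|x|-2M)$. This gives Assumption~\ref{as:iss} with
$\beta(s,t)=s\ee^{-\mu t}$.

Use the reset $e(t_k)=2^{-R_k}e(t_k^-)$ and any $x(0)=e(0^-)\in(0,1]$. Then
$0<e\le x\le1$ at all times. With $z=e/x$ and $\psi=\phi/x$, equation
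\eqref{eq:ex} gives
\[
\tfrac{d}{dt}\ln x=\psi-1,\qquad \dot z=\psi(1-z)\ge0 .
\]
If $z(t_k)\ge1/K$, then $\psi\ge1-\mu\ge1/2$ until $t_{k+1}$, and so
$z(t_{k+1})\ge(1-\ee^{-T/2})/16=1/K$. As $z(0)\ge1/16\ge1/K$, it follows that
$1-\mu\le\psi\le2$ at all times. In particular, $\ln x$ loses at most $\mu S=p/2$
on each interval $[jS,(j+1)S]$.

Now suppose that $x(jS)\le x_*:=\frac23\ee^{-S}$ and that all $m$ transmissions
in $[jS,(j+1)S)$ are lost. Then $x\le2/3$ on this interval. After three time
units, $z\ge1-\ee^{-3/2}>3/4$, so $\psi\ge3/2$ for at least two further time
units. Thus $\ln x$ gains at least $1-p/2$. The losses have probability $p$ and
are independent of $x(jS)$, so
\[
\E\ln x((j+1)S)-\E\ln x(jS)\ge p\Pr\{x(jS)\le x_*\}-p/2 .
\]
If $x(t)\to0$ in probability, the right side tends to $p/2>0$. This contradicts
$\ln x\le0$. Hence \textbf{E1} and \textbf{P1} fail, although every hypothesis of
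Theorem~\ref{thm:main} except (H2) holds.
\end{example}

\section{Conclusion}\label{sec:con}
The main theorem of \cite{HL17} is false as printed. Under its working hypotheses
together with (H1) and (H2), its rule gives both mean and almost sure asymptotic
stability, by a single elementary argument. This paper makes no claim about
systems with disturbances \cite[Theorems 5.6 and 5.7]{HL17}, and it proves no
stability result for the box recursion of \cite{HL17} with $L_x>0$.

\appendix

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
The interval \eqref{eq:rule} is a positive continuous function of $x(t_k)$ on the
compact set $\Omega$. Hence $0<\Tmin\le T_k\le\Tmax$ for some constants, which
proves (a). With $\lambda$ from Lemma~\ref{lem:G}, put
\[
I_k=[t_k,t_{k+1}),\qquad \xi_k=|e(t_k^-)|,\qquad
Z_k=\frac{2^{-R_k}}{\lambda G_k},\qquad
N(t)=\max\Big\{\frac{|\xb(t)|}{\chi},|e(t)|\Big\}.
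\]
The path $N$ is right-continuous and never jumps upward. Let
$B=\max_\Omega|x-x^d|/\chi$ and $b(s,t)=\beta(\chi s,t)/\chi$. The lemma and
Assumption~\ref{as:iss} give
\begin{gather}
\E[Z_k\mid\F_k]\le\lambda,\label{eq:Z}\\
N(t)\le b(N(t'),t-t')+\sup_{[t',t]}|e|\qquad(t'\le t).\label{eq:iss}
\end{gather}

\emph{Step 1: Two bounds on the error.}
Let $a_k=\rho G_k\ee^{L_eT_k}$. Rule \eqref{eq:rule} says exactly that
$c(\ee^{L_eT_k}-1)=1-a_k$. Thus $a\le a_k\le1$, where
$a=\rho\min_\Omega G(|x|)>0$. Gronwall's inequality applied to \eqref{eq:W},
together with Assumption~\ref{as:reset}, gives for $t\in I_k$
\begin{equation}\label{eq:global}
\begin{split}
|e(t)|&\le\rho\,\ee^{L_eT_k}2^{-R_k}\xi_k
 +\frac{L_x}{L_ew_1}(\ee^{L_eT_k}-1)\sup_{I_k}|\xb|\\
&=\lambda a_kZ_k\xi_k+(1-a_k)\sup_{I_k}|\xb|/\chi .
\end{split}
\end{equation}
Near the origin the state term can be removed: there is $r>0$ such that, for
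$t\in I_k$,
\begin{equation}\label{eq:local}
N<r\ \text{ on }[t_k,t]\quad\Longrightarrow\quad|e(t)|\le Z_k\xi_k .
\end{equation}
If $L_x=0$, then $a_k=1$ and this follows from \eqref{eq:global}. Otherwise, (H2)
and \eqref{eq:e} give $f_e(\xb,e)=Ae+o(|e|)$ as $(\xb,e)\to0$, where
$A=\partial_xf(x^d,\kappa(0))$. Hence $f_e(\xb,e)-f_e(0,e)=o(|e|)$. Define
$\eta>0$ by $\ee^{\eta\Tmax}=1/\lambda$. Since $W$ is locally Lipschitz,
\eqref{eq:W} at $\xb=0$ yields
\[
DW\big(e;f_e(\xb,e)\big)\le L_eW(e)+o(|e|)\le(L_e+\eta)W(e)
\]
whenever $N<r$, for a small enough $r$. Gronwall's inequality then gives
$|e(t)|\le\rho\,\ee^{(L_e+\eta)T_k}2^{-R_k}\xi_k\le a_kZ_k\xi_k$, which proves
\eqref{eq:local}.

\emph{Step 2: A small state is likely to stay small and converge.}
Let $0<\varepsilon\le r$, and let $\delta\in(0,\varepsilon)$ satisfy
$b(\delta,0)\le\varepsilon/2$. Put $C=2\lambda/(1-\lambda)$. The claim is that,
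on the event $\{N(t_j^-)\le\delta\}$,
\begin{equation}\label{eq:trap}
\Pr\{N<\varepsilon\text{ on }[t_j,\infty)\text{ and }N(t)\to0\mid\F_j\}
\ge1-C\delta/\varepsilon .
\end{equation}
Let $Y=\sum_{k\ge j}Z_j\cdots Z_k$. By \eqref{eq:Z},
$\E[Y\mid\F_j]\le\lambda/(1-\lambda)$. By Markov's inequality,
$\delta Y<\varepsilon/2$ with conditional probability at least
$1-C\delta/\varepsilon$. Consider such a path. From $t_j$ until $N$ first reaches
$\varepsilon$, induction with \eqref{eq:local} gives
$|e|\le\delta Z_j\cdots Z_k$ on $I_k$. Over the same period, \eqref{eq:iss}
bounds $N$ by the number $b(\delta,0)+\delta Y<\varepsilon$. As $N$ never jumps
upward, it never reaches $\varepsilon$. The terms of the finite sum $Y$ tend to
zero, so $e(t)\to0$. Then \eqref{eq:iss} with $t'=t/2$ gives $N(t)\to0$.

\emph{Step 3: Almost every path becomes small.}
Call $k$ \emph{good} if $Z_k\le1$. By \eqref{eq:Z} and Markov's inequality, this
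has probability at least $1-\lambda$ given $\F_k$. A \emph{run at level $s$} is a
string $j,\dots,j+m-1$ of good indices such that $N(t_j^-)\le s$ and $N\le s$ on
$[t_j,t_{j+m})$.

First, almost every path has arbitrarily long runs at some level. Indeed,
\eqref{eq:Z} and \eqref{eq:global} give $\E\xi_{k+1}\le\lambda^2\E\xi_k+B$. So
$\E\xi_k$ is bounded, and $\liminf\xi_k<\infty$ almost surely by Fatou's lemma.
Fix integers $s>B$ and $m\ge1$. If $\xi_j\le s$ and $j,\dots,j+m-1$ are good,
then \eqref{eq:global} keeps $|e|\le s$, so these indices form a run at level
$s$. Try this at the first $j$ with $\xi_j\le s$, then at the first such index at
least $m$ later, and so on. The probability that $i$ trials take place and all
fail is at most $(1-(1-\lambda)^m)^i$, which tends to zero. So almost every path
with $\xi_j\le s$ infinitely often has a run of length $m$ at level $s$. There
are only countably many pairs $(s,m)$, and the assertion follows.

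Second, a path with arbitrarily long runs at level $s>0$ also has them at level
$(1-d)s$, where $d=(1-\lambda)a/2$. Indeed, throughout a run at level $s$
starting at $j$, \eqref{eq:global} gives
\[
|e|\le(\lambda a_k+1-a_k)s\le(1-2d)s .
\]
Choose an integer $m_0$ with $b(s,m_0\Tmin)\le ds$. By \eqref{eq:iss},
$N\le(1-d)s$ from $t_{j+m_0}$ to the end of the run. Deleting the first $m_0+1$
indices of a long run therefore leaves a run at level $(1-d)s$.

Since $d$ does not depend on $s$, iteration gives $\inf_jN(t_j^-)=0$ almost
surely.

\emph{Step 4: Conclusion.}
By Step 3, the first $j$ with $N(t_j^-)\le\delta$ is an almost surely finite
stopping time. Summing \eqref{eq:trap} over its values, with $\varepsilon=r$,
gives $\Pr\{N(t)\to0\}\ge1-C\delta/r$ for all small $\delta$. Hence $N(t)\to0$
almost surely. As $|\xb|\le\chi B$, bounded convergence completes (b). If
$N(0^-)\le\delta$, then \eqref{eq:trap} with $j=0$ gives
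$\E\sup_t|\xb(t)|\le\chi(\varepsilon+BC\delta/\varepsilon)$. Letting $\delta\to0$
and then $\varepsilon\to0$ proves (c). Properties \textbf{E1} and \textbf{P1}
follow from (b), (c) and Markov's inequality.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:constants}]
Lowering $\gamma$ only increases the right side of \eqref{eq:ebb}. For the second
claim let $x\in\Omega$, so that $\xb$ is bounded. If $|e|\ge1$, then
$W(e)\ge w_1$, so $L_x|\xb|$ is at most a constant times $W(e)$. If $|e|\le1$,
the arguments of $f$ in \eqref{eq:e} lie in a fixed compact set, so $|f_e|$ is at
most a constant times $|e|$. As $W$ is locally Lipschitz, $DW(e;f_e)$ is again at
most a constant times $W(e)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:box}]
Part (a) follows from compactness as before. If $|e(t_k^-)|\le U_k$, then
$|e(t_k)|\le2^{-R_k}U_k$. Gronwall's inequality and \eqref{eq:U} then give
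$|e|\le U_{k+1}$ on $[t_k,t_{k+1})$. By induction this holds for all $k$.
Lemma~\ref{lem:G} gives $\E U_k\le\lambda^{2k}U_0$, so
$\E\sum_kU_k\le U_0/(1-\lambda^2)$. Hence $e(t)\to0$ almost surely, and
$\E\sup_t|e(t)|\le U_0/(1-\lambda^2)$. Assumption~\ref{as:iss} with $t'=0$ gives
the stated bound. With $t'=t/2$ it gives $\xb(t)\to0$ almost surely, and bounded
convergence completes (b).
\end{IEEEproof}

\end{document}
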